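\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\begin{document}

\title{The sharp cost of approximate controllability\\ for heat equations with logarithmic absorption\\ in one space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: We consider the heat equation on an interval, controlled from a subinterval, with a nonlinearity equal to $u\,\gamma(\ln(1+|u|))^2$ up to an error $O(|u|\ln|u|)$. The function $\gamma$ is convex, satisfies a regularity condition at infinity, and $\int^\infty dr/(1+\gamma(r))=\infty$. We prove that the worst cost of approaching a target in the unit ball of $H_0^1$ within a small $\varepsilon$ in $L^2$ is $e^Y$, where $\int_0^Y dr/(k+\gamma(r))$ equals the largest distance to the control region and $k$ is comparable to $1/\varepsilon$. Thus Phung's bound $\exp(e^{C/\varepsilon})$ can be lowered to $e^{C/\varepsilon}$, and no further, under his hypotheses. On the other hand, it is the true order of the cost for a suitable nonlinearity which is $O(|u|\ln^p|u|)$ for every $p>2$. Higher towers of exponentials and arbitrarily large finite costs also occur.

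\bigskip

\section{Introduction and main results}

\noindent This note bounds, from above and from below, the size of the approximate controls of a heat equation with absorption. There are three ingredients. The first is a Carleman weight obtained by translating, at a variable speed, an approximate steady state of the nonlinear equation. The second is a fixed point argument taken from \cite{LB}, in which the nonlinearity is frozen at the value of the weight. The third, which gives the lower bound, is a Gaussian energy inequality in which the absorption has a favourable sign whatever its size.

\bigskip

\noindent Let $\Omega=(0,1)$, $T>0$, and let $\omega=(a,b)$ be a non-empty subinterval of $\Omega$ different from $\Omega$. The largest distance from a point of $\Omega$ to $\omega$ is
\[
d=\max(a,1-b)\in(0,1).
\]
We study the system
\begin{equation}
\left\{
\begin{array}{c}
u_t-u_{xx}+f(u)=h\cdot1_\omega\quad\text{in }\Omega\times(0,T),\\
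u=0\quad\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0\quad\text{in }\Omega.
\end{array}
\right. \tag{1.1}
\end{equation}
We use the norm $\|u_0'\|_{L^2(\Omega)}$ on $H_0^1(\Omega)$, and $B_R$ is the closed ball of radius $R$ in this space. The cost of approaching $u_1$ from $u_0$, and the worst cost, are
\[
K(\varepsilon;u_0,u_1)=\inf\left\{\|h\|_{L^2(\omega\times(0,T))}:\ \|u(\cdot,T)-u_1\|_{L^2(\Omega)}\le\varepsilon\right\},
\]
\[
K(\varepsilon)=\sup_{u_0,u_1\in B_1}K(\varepsilon;u_0,u_1).
\]

\noindent For $f=0$, the sharp order of the cost goes back to Fern\'andez-Cara and Zuazua \cite{FCZ1}, who state it for targets in $H^2\cap H_0^1$. For a linear equation with a bounded potential and targets in $H_0^1$, the bound $e^{C/\varepsilon}$ is proved in \cite{P1}. The semilinear system is approximately controllable when $f$ is globally Lipschitz \cite{FPZ} and, under additional assumptions, when $f(s)=o(|s|\ln^{3/2}|s|)$ \cite{FCZ2}. Phung \cite{P2} obtained the quantitative estimate
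\begin{equation}
K(\varepsilon;u_0,u_1)\le\exp\left(e^{C/\varepsilon}\right)\qquad\text{if }f\in C^1(\mathbb R)\text{ and }f(s)=o\left(|s|\sqrt{\ln|s|}\right), \tag{1.2}
\end{equation}
and noted that it improves to $e^{C/\varepsilon^2}$ if $f(0)=0$ and $f(s)=o(|s|\sqrt{\ln\ln|s|})$.

\bigskip

\noindent Faster growth has been reached recently for null controllability. For $f(s)=\kappa s\ln^p(2+|s|)$, in any dimension, small-time global null controllability is due to Le Balc'h \cite{LB} when $p<2$ and to Chorfi, Et-Tahri and Maniar \cite{CEM} when $p=2$. It fails for $\kappa>0$ and $p>2$ \cite{AT}, because of the universal bounds of Keller \cite{Ke} and Osserman \cite{O}. We know of no earlier sharp estimate of $K(\varepsilon)$ for a superlinear equation, and of no earlier approximate controllability theorem for (1.1) with an absorption growing faster than $s\ln^2|s|$.

\bigskip

\noindent We determine the cost up to the Keller--Osserman threshold, under the following hypotheses.

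\begin{itemize}
\item[(H1)] $\gamma\in C^2([0,\infty))$ is convex and nondecreasing, $\gamma(0)=0$, and $r\gamma''(r)\le\frac18\gamma'(r)$ for large $r$.
\item[(H2)] $f\in C^1(\mathbb R)$ and $|f(s)-f_0(s)|\le C(1+|s|)\ln(2+|s|)$ for all $s$, where
\[
f_0(s)=s\,\gamma(\ln(1+|s|))^2.
\]
\item[(H3)] $\displaystyle\int_0^\infty\frac{dr}{1+\gamma(r)}=\infty$.
\end{itemize}

\noindent No growth condition is imposed on $f'$, and $f(0)$ is arbitrary. The functions in (1.2) are covered by $\gamma=0$. Hypothesis (H3) says that $f_0$ does not satisfy the Keller--Osserman condition. It allows us to define an increasing function $Y$ on $(0,\infty)$ by
\begin{equation}
\int_0^{Y(k)}\frac{dr}{k+\gamma(r)}=d. \tag{1.3}
\end{equation}

\bigskip

\noindent Theorem 1 .- \textit{Assume (H1), (H2), (H3), and let $R>0$. There are positive constants $c$, $C$, $\varepsilon_0$, depending only on $f,\gamma,\omega,T,R$, with the following properties.}

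\begin{itemize}
\item[(i)] \textit{For all $\varepsilon\in(0,1]$ and $u_0,u_1\in B_R$,}
\[
K(\varepsilon;u_0,u_1)\le\exp Y(C/\varepsilon).
\]
\item[(ii)] \textit{For each $\varepsilon\in(0,\varepsilon_0]$ there is $u_1\in B_1$ such that, for all $u_0\in B_R$,}
\[
K(\varepsilon;u_0,u_1)\ge\exp Y(c/\varepsilon).
\]
\item[(iii)] \textit{Let $\delta(\varepsilon)>0$ tend to $0$ with $\varepsilon$. There are a single target $u_1\in B_1$ and a sequence $\varepsilon_j\to0$ such that, for all $j$ and all $u_0\in B_R$,}
\[
K(\varepsilon_j;u_0,u_1)\ge\exp Y(\delta(\varepsilon_j)/\varepsilon_j).
\]
\end{itemize}

\bigskip

\noindent The second theorem shows which costs occur. We write $\exp_n$ for the $n$-th iterate of the exponential, and $A\asymp B$ when $A/B$ stays between two positive constants. We call $f$ \emph{borderline} if it is $C^\infty$, odd and nondecreasing, satisfies (H1)--(H3) for some $\gamma$, and is $O(|s|\ln^p|s|)$ at infinity for every $p>2$.

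\bigskip

\noindent Theorem 2 .- \textit{The following estimates hold for every $T>0$ and all sufficiently small $\varepsilon$.}

\begin{itemize}
\item[(a)] \textit{Assume (H1)--(H3). If $\gamma'$ is bounded, then $\ln K(\varepsilon)\asymp1/\varepsilon$. Otherwise $\varepsilon\ln K(\varepsilon)\to\infty$ as $\varepsilon\to0$.}
\item[(b)] \textit{If $f(s)=s\ln^2(1+|s|)\,\ln^2(e+\ln(1+|s|))$, then}
\[
\ln K(\varepsilon)\asymp\left(\frac{1}{\varepsilon\ln(1/\varepsilon)}\right)^{e^d}.
\]
\item[(c)] \textit{For each $d_0\in(0,1)$ there is a borderline $f$ such that, whenever $d=nd_0$ with $n$ a positive integer,}
\[
\exp_{n+1}(c/\varepsilon)\le K(\varepsilon)\le\exp_{n+1}(C/\varepsilon)
\]
\textit{for some $c,C>0$. In particular $\exp(e^{c/\varepsilon})\le K(\varepsilon)\le\exp(e^{C/\varepsilon})$ when $d=d_0$.}
\item[(d)] \textit{For each nondecreasing $\Phi:[1,\infty)\to[1,\infty)$ there is a borderline $f$ such that $\Phi(1/\varepsilon)\le K(\varepsilon)<\infty$.}
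\end{itemize}

\bigskip

Remark .- For every $f$ as in (1.2) we have $Y(k)=dk$. So the right-hand side of (1.2) can be replaced by $e^{C/\varepsilon}$. By (iii), it cannot be replaced by $e^{C\delta(\varepsilon)/\varepsilon}$ for a given $\delta(\varepsilon)\to0$, even if $C$ depends on the data. The main content of the theorems lies in the range where $\gamma'$ is unbounded. There the distance $d$ affects the order of growth of $\ln K$: it fixes the exponent in (b) and the height of the tower in (c). The upper and lower bounds must therefore be proved with exactly the same $d$ in (1.3), and this dictates our choice of weight.

\bigskip

Remark .- Under (H1) and (H2), system (1.1) is approximately controllable in $L^2(\Omega)$ if and only if (H3) holds. Sufficiency follows from (i) by density. Necessity is classical, and is recalled at the end of the note.

\bigskip

\noindent Theorem 1 is proved in Section 2, and Theorem 2 is deduced from it in Section 3.

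\bigskip

\section{Proof of Theorem 1}

Step 1 contains preliminaries, Steps 2 to 4 give the upper bound, and Steps 5 to 7 give the lower bounds. The letters $c$ and $C$ denote positive constants depending only on $f,\gamma,\omega,T,R$. The parameter $k$ is taken larger than such a constant.

\bigskip

Step 1 .- The profile $\Lambda$, an a priori bound and an identity. Set $\Gamma(r)=r+\gamma(r)$. Since $\gamma$ is convex and vanishes at $0$, it is superadditive and $\gamma(\theta r)\ge\theta\gamma(r)$ for $\theta\ge1$. The same holds for $\Gamma$. By (H1), $r^{-1/8}\Gamma'(r)$ is nonincreasing for large $r$. Hence, for $r\ge1$,
\begin{equation}
\begin{gathered}
1\le\Gamma'(r)\le Cr^{1/8},\qquad r\le\Gamma(r)\le Cr^{9/8},\\
0\le\Gamma''(r)\le Cr^{-7/8},\qquad\Gamma(2r)\le C\Gamma(r).
\end{gathered} \tag{2.1}
\end{equation}
Either $\gamma=0$ or $\Gamma\le C\gamma$ near infinity, so (H3) gives $\int_1^\infty dr/\Gamma(r)=\infty$. The solution of
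\[
\Lambda'=\Gamma(\Lambda),\qquad\Lambda(0)=1,
\]
is therefore defined on $[0,\infty)$. Define $\ell_k$ and $\xi_k$ by $\Gamma(\ell_k)=k$ and $\Lambda(\xi_k)=\ell_k$. Then
\begin{equation}
\Lambda'(\xi_k)=k,\qquad ck^{8/9}\le\ell_k\le k,\qquad\xi_k\le\ln k. \tag{2.2}
\end{equation}
In particular any fixed power of $k$ is negligible compared with $e^{\ell_k}$. By (2.1), the derivative of $(\Lambda')^{-1/8}$ is bounded. So there is $c_0\in(0,1]$ such that, for $\xi\ge0$,
\begin{equation}
\Lambda'(\eta)\le2\Lambda'(\xi)\qquad\text{if }0\le\eta\le\xi+c_0\Lambda'(\xi)^{-1/8}. \tag{2.3}
\end{equation}

\noindent The functions $Y$ and $\Lambda$ satisfy
\begin{equation}
\theta Y(k)\le Y(\theta k)\quad(\theta\ge1),\qquad Y(k)\le\Lambda(\xi_k+d)\le Y(Ck). \tag{2.4}
\end{equation}
Indeed, $Y(k)=y_k(d)$, where $y_k'=k+\gamma(y_k)$ and $y_k(0)=0$. The first two inequalities follow by comparison from
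\[
(\theta y_k)'\le\theta k+\gamma(\theta y_k),\qquad(y_k+\ell_k)'=\ell_k+\gamma(\ell_k)+\gamma(y_k)\le\Gamma(y_k+\ell_k).
\]
For the third, put $z(x)=e^{d-x}\Lambda(\xi_k+x)$. Then $z'\le\gamma(z)$ on $[0,d]$ and $z(0)\le3\ell_k$. Let $A=\Gamma(6\ell_k)\le Ck$ and $x_0=\min(d,3\ell_k/A)$. Since $z'\le A$ as long as $z\le6\ell_k$,
\[
z(x_0)\le6\ell_k\le2Ax_0/d\le y_{2A/d}(x_0).
\]
Comparison on $[x_0,d]$ gives $\Lambda(\xi_k+d)=z(d)\le Y(2A/d)$.

\bigskip

\noindent Next, let $u_0\in H_0^1(\Omega)$, $h\in L^2(\omega\times(0,T))$ and $A_0=2+\|u_0\|_{H_0^1}+\|h\|_{L^2}$. The solution $V$ of the linear Dirichlet heat equation with source $|h|1_\omega$ and initial datum $|u_0|$ satisfies $0\le V\le A_0$. By (H2), $\pm f(\pm s)\ge-C(1+s)\ln(2+s)$ for $s\ge0$. Hence $\pm(V+A_0^{\exp(C't)})$ are a supersolution and a subsolution of (1.1) if $C'$ is large. So (1.1) has a unique bounded solution, it belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1)$, and
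\begin{equation}
\|u\|_\infty\le\left(2+\|u_0\|_{H_0^1}+\|h\|_{L^2}\right)^C. \tag{2.5}
\end{equation}

\bigskip

\noindent Finally, given real functions $\phi(x,t)$ and $Q(x,t)$, set
\[
\mathcal Sz=-z_{xx}-Qz,\qquad\mathcal Az=-z_t+2\phi_xz_x+\phi_{xx}z,\qquad B=2\phi_xQ_x-Q_t.
\]
Let $z$ vanish at $x=0$ and near the right end of the space interval. Integration by parts gives the usual identity
\begin{equation}
\begin{aligned}
2\int\mathcal Sz\,\mathcal Az\,dx={}&-\frac d{dt}\int(z_x^2-Qz^2)\,dx+2(\phi_xz_x^2)|_{x=0}\\
&+\int\left(4\phi_{xx}z_x^2+2\phi_{xxx}zz_x+Bz^2\right)dx.
\end{aligned} \tag{2.6}
\end{equation}
We use it with $\phi$ of class $C^3$ in $x$, $Q$ Lipschitz and $z\in H^1_tL^2_x\cap L^2_tH^2_x$. It then holds for almost every $t$.

\bigskip

Step 2 .- A Carleman estimate with a travelling weight. On $D=(0,2)\times(0,T)$ we set
\[
L(x,t)=\Lambda(x+\xi(t)),\qquad v=\dot\xi,\qquad\lambda(t)=L(0,t).
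\]
To define $\xi$, let
\[
p(r)=k^{3/2}+\frac12\Big(1-\frac1{2r}\Big)\left(k^2-\Gamma(r)^2\right)\qquad(1\le r\le\ell_k),
\]
\[
t_1=\frac{\xi_k}{\sqrt k},\qquad t_2=T-\int_1^{\ell_k}\frac{dr}{p(r)}.
\]
By (2.2), $t_1\to0$ and $t_2\to T$ as $k\to\infty$. The motion has three phases.

\begin{itemize}
\item On $[0,t_1]$, $\xi(t)=\sqrt k\,t$.
\item On $[t_1,t_2]$, $v$ is continuous, $\dot v=-k^{3/2}$ on $(t_1,t_1+1/k)$ and on $(t_2-1/k,t_2)$, and $v=0$ in between. Thus $\xi(t_2)=\xi_k$ and $v(t_2)=-\sqrt k$.
\item On $[t_2,T]$, $\dot\lambda=-p(\lambda)$. Thus $\lambda$ decreases from $\ell_k$ to $1$.
\end{itemize}

\noindent Since $\dot\lambda=v\Gamma(\lambda)$ and $p(\ell_k)=k^{3/2}$, the speed $v$ is continuous at $t_2$, and hence Lipschitz on $[0,T]$. Moreover
\begin{equation}
\xi(0)=\xi(T)=0,\qquad0\le\xi\le\xi_k+\tfrac12k^{-1/2},\qquad|v|\le k^2. \tag{2.7}
\end{equation}
Let $t_3\in(t_2,T)$ be the time at which $\Gamma(\lambda)=k/2$, and define $G>0$ by
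\[
G^2=\Gamma(L)^3+k+k^4\lambda^{-2}\,1_{(t_3,T)}(t).
\]
Put $P=\partial_t-\partial_{xx}+\gamma(L)^2$ and $P^*=-\partial_t-\partial_{xx}+\gamma(L)^2$. We claim that
\begin{equation}
\|Ge^L\varphi\|_{L^2(D)}\le C\|e^LP^*\varphi\|_{L^2(D)} \tag{2.8}
\end{equation}
for every $\varphi\in C^\infty(\overline D)$ which vanishes at $x=0$, near $x=2$ and near $t=T$.

\bigskip

\noindent In the rest of this step, $\gamma$, $\Gamma$ and their derivatives are evaluated at $L$ unless another argument is shown. Let $z=e^L\varphi$. Then $e^LP^*\varphi=\mathcal Sz+\mathcal Az$, with $\phi=L$ and
\[
Q=L_x^2-L_t-\gamma^2=m-v\Gamma,\qquad m=\Gamma^2-\gamma^2=2L\Gamma-L^2.
\]
The derivative of $m$ with respect to $L$ is $m'=2\gamma+2L\Gamma'\ge2\Gamma$. We have $Q_x=\Gamma(m'-v\Gamma')$ and $Q_t=vQ_x-\dot v\Gamma$, so
\[
B=\Gamma\left[(2\Gamma-v)(m'-v\Gamma')+\dot v\right].
\]
When (2.6) is integrated in time, the boundary terms are nonnegative. Indeed $L_x>0$, and at $t=0$ we have $Q\le(2\Lambda(2)-\sqrt k)\Gamma\le0$.

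Let $\rho=L_{xx}=\Gamma\Gamma'$ at the times when $v>0$, and $\rho=0$ at the other times. At each fixed time,
\[
\int(\mathcal Sz)^2\ge2\int\rho z\,\mathcal Sz-\int\rho^2z^2=\int\left(2\rho z_x^2+2\rho_xzz_x-(2\rho Q+\rho^2)z^2\right).
\]
We add this to (2.6) and absorb the terms in $zz_x$ by means of $4L_{xx}z_x^2$. This gives
\begin{equation}
\|e^LP^*\varphi\|_{L^2(D)}^2\ge\iint_D\Big(B-2\rho Q-L_{xx}^2-\frac{L_{xxx}^2}{L_{xx}}\Big)z^2. \tag{2.9}
\end{equation}
By (2.1), $\Gamma\le L_{xx}\le C\Gamma^{9/8}$ and $0\le L_{xxx}=\Gamma(\Gamma'^2+\Gamma\Gamma'')\le C\Gamma^{5/4}$. The last two terms in the bracket are thus bounded by
\[
C\Gamma^{9/4}\le CG^{3/2}\le Ck^{-1/4}G^2.
\]
So (2.8) follows once we prove that $B-2\rho Q\ge cG^2$.

\bigskip

\noindent When $v>0$, we expand and use $\Gamma'\ge1$ and $2L^2+4\gamma\Gamma\ge2\Gamma^2$ to get
\begin{equation}
\begin{aligned}
\Gamma^{-1}(B-2\rho Q)&=\Gamma'(v^2-2Lv+2L^2)-2v\gamma+4\gamma\Gamma+\dot v\\
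&\ge v^2-2v\Gamma+2\Gamma^2+\dot v\ \ge\ \tfrac13(v^2+\Gamma^2)+\dot v.
\end{aligned} \tag{2.10}
\end{equation}
When $v\le0$, we have $\rho=0$ and
\begin{equation}
\Gamma^{-1}B\ge4\Gamma^2+2|v|\Gamma\Gamma'+v^2\Gamma'+\dot v. \tag{2.11}
\end{equation}
On $(0,t_1)$ we have $v^2=k$ and $\dot v=0$, so (2.10) gives the required bound. On $(t_1,t_2)$ we have $\Gamma\ge k$ and $\dot v\ge-k^{3/2}\ge-\Gamma^2/12$, so both (2.10) and (2.11) give it.

On $(t_2,T)$, we differentiate $v\Gamma(\lambda)=-p(\lambda)$ and find
\[
\dot v=|v|p'(\lambda)-v^2\Gamma'(\lambda),\qquad p'(\lambda)\ge\frac{k^2-\Gamma(\lambda)^2}{4\lambda^2}-\Gamma(\lambda)\Gamma'(\lambda).
\]
The functions $\Gamma$ and $\Gamma'$ are nondecreasing and $L\ge\lambda$. Hence the two negative contributions to $\dot v$ are compensated in (2.11). Since $|v|\Gamma(L)\ge p(\lambda)\ge\frac14(k^2-\Gamma(\lambda)^2)$, we obtain
\[
B\ge4\Gamma^3+\frac{(k^2-\Gamma(\lambda)^2)^2}{16\lambda^2}.
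\]
On $(t_2,t_3)$ we have $\Gamma\ge k/2$. On $(t_3,T)$ the last term is at least $k^4/(32\lambda^2)$, which is at least $k^2/8$. In both cases $B\ge cG^2$, and (2.8) is proved.

\bigskip

Step 3 .- The linear problem with a source. For $g\in L^2(D)$ let
\[
\|g\|_*=\|e^{-L}g/G\|_{L^2(D)}.
\]
We argue by duality, as in \cite{FI}. By (2.8), the linear form $e^LP^*\varphi\mapsto\iint_Dg\varphi$ is well defined and has norm at most $C\|g\|_*$. Write its Riesz representative, in the closure of its domain in $L^2(D)$, as $e^{-L}w$. This defines a linear map $g\mapsto w=\mathcal Rg$ with $\iint wP^*\varphi=\iint g\varphi$ for all $\varphi$ as in (2.8), and
\begin{equation}
\|e^{-L}w\|_{L^2(D)}\le C_1\|g\|_*. \tag{2.12}
\end{equation}
Extend $w$ and $\tilde g=g-\gamma(L)^2w$ as odd functions of $x$, and by zero for $t<0$. Then $w_t-w_{xx}=\tilde g$ in the sense of distributions in $(-2,2)\times(-\infty,T)$. By interior parabolic regularity, $\mathcal R$ is bounded, for fixed $k$, from $L^2(D)$ to $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$. Moreover
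\[
Pw=g,\qquad w(0,\cdot)=0,\qquad w(\cdot,0)=0.
\]

\noindent Fix $(x_0,t_0)\in[0,1]\times(0,T]$ and put $L_0=L(x_0,t_0)$ and $r=c_0/(2k\Gamma(L_0))$. In the cylinder $\mathcal C=(x_0-r,x_0+r)\times(t_0-r^2,t_0)$, the rescaled interior estimate for the one-dimensional heat equation reads
\[
|w(x_0,t_0)|^2\le Cr^{-3}\iint_{\mathcal C}\left(w^2+r^4\tilde g^2\right).
\]
In $\mathcal C\cap\{t>0\}$, the quantity $|x|+\xi(t)$ exceeds $x_0+\xi(t_0)$ by at most $r+k^2r^2\le c_0/\Gamma(L_0)$. By (2.3), the even extensions of $L$ and $G$ therefore satisfy, in this set,
\[
\Gamma(L)\le2\Gamma(L_0),\qquad L\le L_0+2,\qquad G+\gamma(L)^2\le Cr^{-2}.
\]
It follows that
\[
|w(x_0,t_0)|^2\le Ck^3\Gamma(L_0)^3e^{2L_0}\iint_{D\cap\{|x-x_0|<1/k\}}e^{-2L}\left(w^2+g^2/G^2\right).
\]
We use this inequality in two ways. We bound the integral by (2.12). We also take $t_0=T$, so that $L_0\le\Lambda(1)$, and integrate in $x_0$. The results are
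\begin{equation}
|w|\le Ck^{3/2}\Gamma(L)^{3/2}e^L\|g\|_*\ \text{ in }\Omega\times(0,T),\qquad\|w(\cdot,T)\|_{L^2(\Omega)}\le Ck\|g\|_*. \tag{2.13}
\end{equation}

\bigskip

Step 4 .- The fixed point and the proof of (i). We follow the scheme of \cite{LB}, which builds on the source term method of \cite{ELM}. The potential $\gamma(L)^2$ stays on the left-hand side and the rest of the nonlinearity is treated as a source. Estimate (2.15) below is the counterpart of \cite[Lemma 4.3]{LB}. Keeping this potential inside the commutator, as we did in Step 2, is also the device of \cite{CEM}.

\bigskip

\noindent Let $u_0,u_1\in B_R$ and let $u^*$ solve (1.1) with $h=0$. By (2.5) and the energy estimate, $\|u^*\|_\infty+\|u^*(\cdot,T)\|_{H_0^1}\le C$. Let $\psi$ be the projection of $u_1-u^*(\cdot,T)$ on the modes $\sin(n\pi x)$ with $n\le k$. Fix a smooth function $\chi$ with $\chi=0$ on $[0,T/2]$ and $\chi(T)=1$. Set
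\[
\bar u=u^*+\chi(t)\psi(x),\qquad g_0=-\left(\bar u_t-\bar u_{xx}+f(\bar u)\right).
\]
Then $\|\bar u\|_\infty\le C$ and $\|\bar u(\cdot,T)-u_1\|_{L^2}\le C/k$. Also $g_0=0$ for $t\le T/2$, and $\|g_0(\cdot,t)\|_{L^2}\le Ck$ for all $t$. Sources defined for $x\in\Omega$ will be extended by zero to $D$.

We have $L\ge\ell_{k/2}$ for $t\in(T/2,t_3)$, and $p(\lambda)\ge ck^2$ for $t\in(t_3,T)$. Therefore
\begin{equation}
\|g_0\|_*^2\le Ck^2\Big(e^{-2\ell_{k/2}}+k^{-4}\int_1^{\ell_{k/2}}r^2e^{-2r}\frac{dr}{p(r)}\Big)\le C_2^2\,k^{-4}. \tag{2.14}
\end{equation}

\noindent Let $N(w)=f(\bar u+w)-f(\bar u)-\gamma(L)^2w$. We claim that, wherever $|w|\le\Gamma(L)^{3/2}e^L$,
\begin{equation}
|N(w)|\le CL^{5/4}\ln(kL)\left(|w|+k^{-2}e^L\right). \tag{2.15}
\end{equation}
Put $s=\ln(1+|w|)$. By (2.1), $0\le(\gamma^2)'(r)\le C(1+r)^{5/4}$. We first note that
\[
|f(\bar u+w)-f(\bar u)-\gamma(s)^2w|\le C(1+s)^{5/4}|w|.
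\]
For $|w|\le1$ this holds because $f$ is $C^1$. For $|w|>1$ it follows from (H2), because $|\ln(1+|\bar u+w|)-s|\le C$ and $(1+s)^{9/4}\le C|w|$. Since $s\le L+C\ln(2L)$, we deduce
\[
|N(w)|\le CL^{5/4}(1+|s-L|)\,|w|.
\]
If $|w|\ge k^{-2}e^L$, then $|s-L|\le C\ln(kL)$. If $|w|=\theta e^L$ with $0<\theta<k^{-2}$, then $0\le L-s\le\ln(1/\theta)$, and $\theta(1+\ln(1/\theta))\le k^{-2}(1+2\ln k)$. This proves (2.15).

Since $L\le G^{2/3}$ and $k\le G^2$, we have
\begin{equation}
L^{5/4}\ln(kL)\le CG^{5/6}\ln G\le Ck^{-1/24}G. \tag{2.16}
\end{equation}

\noindent Consider the non-empty closed convex subset of $L^2(\Omega\times(0,T))$
\[
\mathcal K=\left\{w:\ \|e^{-L}w\|_{L^2}\le2C_1C_2k^{-2},\quad|w|\le\Gamma(L)^{3/2}e^L\text{ a.e.}\right\}.
\]
For $w\in\mathcal K$, estimates (2.14), (2.15) and (2.16) give
\[
\|g_0-N(w)\|_*\le(C_2+Ck^{-1/24})k^{-2}\le2C_2k^{-2}.
\]
By (2.12) and (2.13), the map $w\mapsto\mathcal R(g_0-N(w))|_{\Omega\times(0,T)}$ sends $\mathcal K$ into itself. It is continuous because $\mathcal K$ is bounded in $L^\infty$ and $f$ is locally Lipschitz. Its image is relatively compact by the regularity obtained in Step 3. Schauder's theorem gives a fixed point $w_-$.

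The function $\bar u+w_-$ solves $u_t-u_{xx}+f(u)=0$ in $\Omega\times(0,T)$, starts from $u_0$, and vanishes at $x=0$. By (2.13), $\|w_-(\cdot,T)\|_{L^2(\Omega)}\le C/k$. Exchanging the roles of the two endpoints, with the same $\bar u$, we obtain a function $w_+$ which has the same properties but vanishes at $x=1$.

\bigskip

\noindent Choose smooth cut-off functions $0\le\zeta_\pm\le1$ with $|\zeta_\pm^{(j)}|\le Ck^j$ for $j=1,2$. We take $\zeta_-=1$ for $x\le a$ and $\zeta_-=0$ for $x\ge a+1/k$, and we take $\zeta_+=1$ for $x\ge b$ and $\zeta_+=0$ for $x\le b-1/k$. Put
\[
u=\bar u+\zeta_-w_-+\zeta_+w_+,\qquad h=u_t-u_{xx}+f(u).
\]
Then $h$ vanishes outside $\omega\times(0,T)$, the pair $(u,h)$ solves (1.1), and $\|u(\cdot,T)-u_1\|_{L^2}\le C/k$.

It remains to bound $h$. Let $Z=\Lambda(\xi_{2k}+d)$. By (2.3), $\xi_k+k^{-1/2}\le\xi_{2k}$. With (2.7), this gives $L\le Z$, and hence $|w_-|\le e^{2Z}$, for $x\le a+2/k$. In that region,
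\[
(\partial_t-\partial_{xx})w_-=g_0+f(\bar u)-f(\bar u+w_-)
\]
has $L^2$ norm at most $e^{3Z}$. Caccioppoli's inequality gives the same bound for $\partial_xw_-$ in the region $x\le a+1/k$. The symmetric bounds hold for $w_+$. Hence, by (2.4),
\[
\|h\|_{L^2}\le e^{4Z}\le\exp Y(Ck).
\]
Taking for $k$ a large multiple of $1/\varepsilon$, we obtain (i).

\bigskip

Step 5 .- The size of the solution far from the control. By symmetry we may assume that $d=a$, so that no control acts on $(0,d)$. In this step and the next, $u$ is any solution of (1.1) with
\begin{equation}
u_0\in B_R,\qquad\|h\|_{L^2(\omega\times(0,T))}\le\exp Y(k). \tag{2.17}
\end{equation}
Write $\ell=\ell_k$ and $\Delta=d\,\ell/\Gamma(2\ell)$. Then $\Delta\le d/2$, $\Delta\asymp\ell/k$ and $\Lambda(\xi_k+\Delta)\le2\ell$. We claim that
\begin{equation}
|u|\le e^{C\ell}\qquad\text{in }[0,\Delta]\times[0,T]. \tag{2.18}
\end{equation}
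By (2.4) and (2.5), $\|u\|_\infty\le\exp(C_3\Lambda(\xi_k+d))$ with $C_3\ge1$. If $\gamma'$ is bounded, then $\Lambda(\xi_k+d)\le C\ell$ and (2.18) follows.

Otherwise $\gamma(r)/r\to\infty$. On $[0,d]$ put $y(x)=C_3e^{2(d-x)}\Lambda(\xi_k+x)\ge\ell$. Then $y'=C_3e^{2(d-x)}(\gamma(\Lambda)-\Lambda)$, and so
\[
0\le y'\le\gamma(y)-y,\qquad y''\le\gamma'(y)\Gamma(y)\le2\gamma'(y)\gamma(y).
\]
By (2.1) and (H2),
\[
y''+y'^2\le\gamma(y)^2-\tfrac12y\gamma(y)\le\pm e^{-y}f(\pm e^y).
\]
Thus $e^y$ is a supersolution and $-e^y$ a subsolution in $(0,d)\times(0,T)$. They enclose $u$ at $x=0$, at $x=d$ and at $t=0$. Hence $|u|\le e^y$, which proves (2.18).

\bigskip

\noindent Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[0,\Delta/4]$ and to $0$ on $[\Delta/2,1]$, with $|\zeta^{(j)}|\le C\Delta^{-j}$ for $j=1,2$. Put $U=\zeta u$, $F_0(s)=\int_0^sf_0$ and
\[
g=U_t-U_{xx}+f_0(U)=f_0(\zeta u)-\zeta f(u)-2\zeta'u_x-\zeta''u.
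\]
Apply the interior gradient estimate for the heat equation with a bounded source to the odd extension of $u$. With (2.18), it gives $|u_x|\le e^{C\ell}$ in $[0,\Delta/2]\times[T/2,T]$. So there is a constant $\beta$ such that, for $t\in[T/2,T]$,
\begin{equation}
\begin{aligned}
|U|+|U_x|+|g|+\sqrt{F_0(U)}&\le e^{\beta\ell}&&\text{for }x\in\Omega,\\
|g|&\le C(1+\ell|U|)&&\text{for }x\le\Delta/4.
\end{aligned} \tag{2.19}
\end{equation}
The second line comes from (H2) and (2.18).

\bigskip

Step 6 .- The final state cannot concentrate at the far end. We prove that, under (2.17),
\begin{equation}
\|u(\cdot,T)\|_{L^2(0,\eta)}\le C_4\,\eta\left(k\,\|e^{-c_4kx^2}u(\cdot,T)\|_{L^2(\Omega)}+k^{-1/2}\right)\qquad(0<\eta\le1/k). \tag{2.20}
\end{equation}
We use a Gaussian weight, in the spirit of the monotonicity formulas of \cite{GK} and \cite{Po} and of their local version in \cite{EFV}. The quotient $f_0(U)/U$ may be as large as $k^2$, so we integrate the absorption by parts instead of treating it as a potential.

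Put
\[
\alpha=(\beta+1)\ell,\qquad\tau=\frac{\Delta^2}{256\,\alpha}.
\]
Then $\alpha/\tau\asymp k^2$ and $k^{-2}\le\tau\le C/k$. For $t\in[T-\tau,T]$ let $\sigma=T+\tau-t\in[\tau,2\tau]$ and
\[
\phi=\frac{x^2}{8\sigma}+\vartheta(\sigma),\qquad\vartheta(\sigma)=\alpha\Big(3\ln\frac\sigma\tau-\frac\sigma\tau+1\Big).
\]
We have $\vartheta(\tau)=0$, $\alpha\le\sigma\vartheta'\le2\alpha$ and $(\sigma\vartheta')'=-\alpha/\tau$. In particular $\phi\ge0$. Also
\begin{equation}
\phi\ge\alpha\qquad\text{if }x\ge\Delta/4\text{ or }t=T-\tau. \tag{2.21}
\end{equation}
Let $z=e^{-\phi}U$ and $Q=\phi_x^2-\phi_t$. With the notation of (2.6),
\[
e^{-\phi}g=\left(\mathcal Sz+e^{-\phi}f_0(U)\right)-\mathcal Az,
\]
\[
Q=\vartheta'-\frac{x^2}{16\sigma^2},\qquad B=\vartheta''+\frac{x^2}{16\sigma^3},\qquad Q+\sigma B=-\frac\alpha\tau.
\]
Set $H=e^{-2\phi}F_0(U)$ and $J=e^{-2\phi}(Uf_0(U)-2F_0(U))$. Both are nonnegative, because $f_0(s)/s$ is a nonnegative nondecreasing function of $|s|$. For $\partial=\partial_t$ or $\partial_x$,
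\[
e^{-\phi}f_0(U)\,\partial z=\partial H-J\,\partial\phi,\qquad e^{-\phi}f_0(U)\,z=J+2H.
\]
Since $2\phi_x^2-\phi_t-\phi_{xx}=\vartheta'-1/(4\sigma)\ge0$, it follows that
\[
-\int_\Omega e^{-\phi}f_0(U)\,\mathcal Az=\frac d{dt}\int_\Omega H+\int_\Omega(2\phi_x^2-\phi_t-\phi_{xx})J\ge\frac d{dt}\int_\Omega H.
\]
Let $\mathcal E(t)=\int_\Omega(z_x^2-Qz^2+2H)\,dx$. We keep only the cross term in the square of $e^{-\phi}g$ and use (2.6), where now $\phi_x(0,t)=0$, $4\phi_{xx}=1/\sigma$ and $\phi_{xxx}=0$. We get
\[
\int_\Omega e^{-2\phi}g^2\ge\dot{\mathcal E}-\frac1\sigma\int_\Omega z_x^2-\int_\Omega Bz^2.
\]
Multiply by $\sigma$, and use $\sigma\dot{\mathcal E}=\frac d{dt}(\sigma\mathcal E)+\mathcal E$ and $H\ge0$. With (2.19) and (2.21), this gives
\[
\frac d{dt}(\sigma\mathcal E)+\frac\alpha\tau\int_\Omega z^2\le\sigma\int_\Omega e^{-2\phi}g^2\le C\tau\Big(1+\ell^2\int_\Omega z^2\Big).
\]
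The last term is absorbed by the left-hand side, since $\tau\ell^2\le Ck$ and $\alpha/\tau\ge ck^2$. By (2.19) and (2.21) again, $\mathcal E(T-\tau)\le Ck^4e^{-2\ell}$. Integrating in time, we find
\[
\mathcal E(T)\le2\mathcal E(T-\tau)+C\tau\le C/k.
\]
Since $Q\le2\alpha/\tau$ and $H\ge0$, this yields
\[
\|z_x(\cdot,T)\|_{L^2(\Omega)}^2\le Ck^2\|z(\cdot,T)\|_{L^2(\Omega)}^2+C/k.
\]
At time $T$ we have $z=e^{-x^2/(8\tau)}\zeta u$. Thus $|z|\le e^{-c_4kx^2}|u|$ in $\Omega$, and $|u|\le2|z|$ in $(0,1/k)$. Poincar\'e's inequality $\|z\|_{L^2(0,\eta)}\le\eta\|z_x\|_{L^2(0,\eta)}$ now gives (2.20).

\bigskip

Step 7 .- The targets and the proof of (ii) and (iii). Fix $\Theta\in C_c^\infty(1/2,1)$ with $\|\Theta'\|_{L^2}=1$, and let $\nu=\|\Theta\|_{L^2}$. For $\eta\le1$, the function $\Theta_\eta(x)=\sqrt\eta\,\Theta(x/\eta)$ belongs to $B_1$, is supported in $(\eta/2,\eta)$, and has $L^2$ norm $\nu\eta$.

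\bigskip

\noindent For (ii), take $\eta=2\varepsilon/\nu$, $u_1=\Theta_\eta$ and $k=c/\varepsilon$, with $c=\nu/(2+12C_4)$. Then $\eta\le1/k$. If $\|u(\cdot,T)-u_1\|_{L^2}\le\varepsilon$, then
\[
\|u(\cdot,T)\|_{L^2(0,\eta)}\ge\varepsilon,\qquad\|u(\cdot,T)\|_{L^2(\Omega)}\le3\varepsilon.
\]
If (2.17) also held, (2.20) would give $1\le\frac12+2C_4\nu^{-1}k^{-1/2}$. This is false for small $\varepsilon$, which proves (ii).

\bigskip

\noindent For (iii), we may increase $\delta$ and assume that $\delta(\varepsilon)\ge\varepsilon^{1/3}$. Given $\varepsilon_j$, put
\[
m_j=\sqrt{\delta(\varepsilon_j)},\qquad k_j=\frac{m_j^2}{\varepsilon_j},\qquad\eta_j=\frac{2\varepsilon_j}{\nu m_j}.
\]
Then $k_j\ge\varepsilon_j^{-2/3}$, so that $k_j^{-1/2}\le m_j^2$. Starting from $\varepsilon_0$ as in (ii) and $\eta_0=1$, we choose $\varepsilon_j$ for $j\ge1$ inductively, so small that
\[
m_j\le2^{-j},\qquad\varepsilon_j\le\tfrac12\varepsilon_{j-1},\qquad\eta_j\le\tfrac12\eta_{j-1},\qquad\exp\left(-\tfrac14c_4k_j\eta_{j-1}^2\right)\le\varepsilon_j.
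\]
Let $u_1=\sum_{j\ge1}m_j\Theta_{\eta_j}\in B_1$. The terms have disjoint supports, and the $j$-th has $L^2$ norm $2\varepsilon_j$. If $\|u(\cdot,T)-u_1\|_{L^2}\le\varepsilon_j$, then
\[
\|u(\cdot,T)\|_{L^2(0,\eta_j)}\ge\varepsilon_j,\qquad\|e^{-c_4k_jx^2}u(\cdot,T)\|_{L^2(\Omega)}\le6\varepsilon_j.
\]
In the second bound, the error contributes $\varepsilon_j$, the terms of index less than $j$ contribute $\varepsilon_j$, and the others contribute $4\varepsilon_j$. For large $j$ we have $\eta_jk_j=2m_j/\nu\le1$. If (2.17) held with $k=k_j$, then (2.20) would give $1\le14C_4m_j/\nu$, which is false for large $j$. Discarding finitely many $\varepsilon_j$, we obtain (iii). Theorem 1 is proved.

\bigskip

\section{Proof of Theorem 2}

By Theorem 1 and (2.4), for small $\varepsilon$,
\begin{equation}
\Lambda(\xi_{c/\varepsilon}+d)\le\ln K(\varepsilon)\le\Lambda(\xi_{C/\varepsilon}+d). \tag{3.1}
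\end{equation}
We use either this form of the estimate or the form involving $Y$.

\bigskip

Step 1 .- Proof of (a) and (b). If $\gamma'\le\mu$, then $dk\le Y(k)\le de^{\mu d}k$. If $\gamma'$ is unbounded, then $\gamma(r)/r\to\infty$. For each fixed $A$, dominated convergence then gives
\[
\int_0^{Ak}\frac{dr}{k+\gamma(r)}=\int_0^A\frac{ds}{1+\gamma(ks)/k}\longrightarrow0\qquad(k\to\infty).
\]
Hence $Y(k)/k\to\infty$, and (a) follows.

In (b), $\gamma(r)=r\ln(e+r)$, which satisfies (H1) and (H3). Here $\ell_k\sim k/\ln k$. The number $Z=\Lambda(\xi_k+d)$ is determined by
\[
d=\int_{\ell_k}^Z\frac{dr}{r(1+\ln(e+r))}=\ln\frac{1+\ln Z}{1+\ln\ell_k}+O(1/\ell_k).
\]
So $Z\asymp\ell_k^{\,e^d}$, and (3.1) gives (b).

\bigskip

Step 2 .- Construction of borderline nonlinearities. Let $\gamma$ be smooth near $+\infty$ and satisfy
\begin{equation}
\gamma''>0,\qquad\gamma'\to\infty,\qquad\frac{r\gamma''(r)}{\gamma'(r)}\to0,\qquad\int^\infty\frac{dr}{\gamma(r)}=\infty. \tag{3.2}
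\end{equation}
Since $(r\gamma'-\gamma)'=r\gamma''$, we have $0<\gamma(r_0)<r_0\gamma'(r_0)$ for large $r_0$. In other words, the tangent at $r_0$ meets the axis inside $(0,r_0)$. So the restriction of $\gamma$ to $[r_0,\infty)$ extends to a smooth convex nondecreasing function on $[0,\infty)$ which vanishes near $0$. This extension satisfies (H1) and (H3), and it is $O(r^q)$ for every $q>1$. Hence $f=f_0$ is borderline.

\bigskip

Step 3 .- Proof of (c). Choose a smooth function $E$ on $[0,d_0]$ with $E'>0$, equal to $1+x$ near $0$ and to $e^{1+x-d_0}$ near $d_0$. Extend it smoothly to $[0,\infty)$ by
\[
E(x+d_0)=e^{E(x)}.
\]
Let $M(x)=\int_0^xE$. Define $\Gamma$, and with it $\gamma(r)=\Gamma(r)-r$, near infinity by
\[
\Gamma(M(x))=E(x).
\]
We check (3.2). Put $\mu=E'/E$ and $q=E''/E'$. For $x\ge d_0$ we have $E'(x)=E(x)E'(x-d_0)$, and therefore
\[
\mu(x)=E'(x-d_0),\qquad q(x)=\mu(x)+q(x-d_0),\qquad\frac{q(x)}{E'(x)}=\frac1{E(x)}\Big(1+\frac{q(x-d_0)}{E'(x-d_0)}\Big).
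\]
These relations show in turn that $E'$, $\mu$ and $q$ tend to $+\infty$, and that $q/E'$ tends to $0$. Thus $\mu'/\mu^2=(q/E')(x-d_0)$ is positive for large $x$ and tends to $0$. It follows that $(E/\mu)'\sim E$, so $M\sim E/\mu$. At $r=M(x)$ we get
\[
\Gamma'(r)=\mu\to\infty,\qquad\Gamma''(r)=\frac{\mu'}E>0,\qquad\frac{r\Gamma''(r)}{\Gamma'(r)}\sim\frac{\mu'}{\mu^2}\to0,\qquad\frac{dr}{\Gamma(r)}=dx.
\]
So (3.2) holds, and Step 2 provides a borderline $f$.

For large arguments, $\Lambda$ is a translate of $M$, since both solve $y'=\Gamma(y)$. As $\Lambda'(\xi_k)=k$, the functional equation of $E$ gives $\Lambda'(\xi_k+nd_0)=\exp_n(k)$. By (2.1), for $n\ge1$ and large $k$,
\[
\exp_n(k/2)\le c\exp_n(k)^{8/9}\le\Lambda(\xi_k+nd_0)\le\exp_n(k).
\]
Together with (3.1), this proves (c).

\bigskip

Step 4 .- Proof of (d). We may assume that $\Phi(s)\ge s$. Put $\Psi(t)=\ln\Phi(e^{4t})$. Let $n_1=1$, $n_{j+1}=2n_j+j\Psi(n_j^2)$, and
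\[
w(t)=\sum_{j\ge1}\frac{e^{-t/n_j}}{j\,n_j},\qquad\gamma(r)=\frac r{w(\ln r)}\quad\text{for large }r.
\]
We have $w\to0$, $\int_0^\infty w=\infty$ and $0\le w''\le-w'$. Also $w'/w\to0$, because $n_j\to\infty$ and each term of the series is negligible compared with the next as $t\to\infty$. The formulas
\[
\gamma'=\frac1w-\frac{w'}{w^2},\qquad r\gamma''=-\frac{w'+w''}{w^2}+\frac{2w'^2}{w^3}
\]
then give (3.2), and Step 2 provides a borderline $f$.

For $t\in[n_{i-1}^2,n_i^2]$, we treat separately the indices $j<i$, $j=i$ and $j>i$, and obtain
\[
\int_t^{\Psi(t)}w=\sum_{j\ge1}\frac{e^{-t/n_j}-e^{-\Psi(t)/n_j}}j\le ie^{-n_{i-1}}+\frac1i+\frac{2\Psi(n_i^2)}{n_{i+1}}\le ie^{-n_{i-1}}+\frac3i.
\]
So this integral tends to $0$ as $t\to\infty$. With $t=\frac12\ln k$,
\[
\int_0^{\Phi(k^2)}\frac{dr}{k+\gamma(r)}\le k^{-1/2}+\int_t^{\Psi(t)}w\longrightarrow0.
\]
Hence $Y(k)\ge\Phi(k^2)$ for large $k$. By Theorem 1, $K(\varepsilon)$ is finite and, for small $\varepsilon$, it is at least $\Phi(c^2/\varepsilon^2)\ge\Phi(1/\varepsilon)$. Theorem 2 is proved.

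\bigskip

Remark .- Here is the classical reason why (H3) is necessary. Assume (H1) and (H2), suppose that (H3) fails, and take $d=a$. Then $\int^\infty F_0(s)^{-1/2}ds<\infty$. By \cite{Ke} and \cite{O}, the equation $W''=\frac12f_0(W)$ has a nonnegative solution on $(-d,d)$ which tends to infinity at both ends. On $[0,\infty)$, the function $f_0$ is superadditive and $\pm f(\pm s)\ge\frac12f_0(s)-C$. Hence $\pm(W+A)$ are barriers for a large constant $A$ depending on $u_0$. Therefore $|u|\le W+A$ in $(0,d)\times(0,T)$ for every control, and the reachable states are not dense in $L^2(\Omega)$.

\bigskip

\end{document}
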